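# Regularized Total Least Squares With Multiple Observations: A Dimension-Free Oracle Inequality and Its Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of $T$ deterministic vectors, the columns of $X$, from noisy observations of $GX$ and of the unknown $N\times K$ matrix $G$. The noises are white and Gaussian with known variances. The benchmark is an oracle that knows $G$ and $X$ up to rotations. We give an explicit estimator whose mean squared error exceeds that of the oracle, evaluated at $(1-\epsilon)G$, by at most two terms. One is $O(\epsilon)$ times a signal-plus-noise level. The other is twice the energy of $X$ in at most $\mathrm{poly}(1/\epsilon)\,T$ weak singular directions of $G$. The bound holds for all $N,K,T,G$ and $X$. We also prove a converse. Suppose that $N$ and $K$ are comparable and that $X$ is not concentrated in the weakest directions of $G$, which is automatic if $N\le(1-c)K$ for a fixed $c>0$. Then the oracle can be approached uniformly if and only if $T=o(K)$. For larger $T$ we attain a weaker benchmark, under norm bounds on $G$ and $X$.**

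***Index Terms*—Equivariant estimation, errors in variables (EIV), multiple observations, oracle inequality, regularization, total least squares (TLS).**

## I. Introduction

Many problems in signal processing require solving a linear system whose matrix and right-hand sides have both been measured with noise. This is the errors in variables (EIV) model. With Gaussian noise, its maximum likelihood (ML) estimator is the total least squares (TLS) estimator [2], [3]. TLS is unstable when the matrix is weak relative to the noise, and is then regularized by a norm penalty [4] or by truncation [5].

Wiesel, Eldar and Beck [1] treated the matrix as random with a known mean. They showed that the ML estimator for one observation vector is then TLS with a logarithmic penalty, and offered this as a statistical basis for regularized TLS. They also named multiple observations as a direction for further work. Later papers developed algorithms, Cramér–Rao bounds and structured versions [6]–[8]. These results do not say which regularization is best in the EIV model itself, or how many observation vectors can be handled optimally.

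Statistical results for noisy matrices answer related questions. Oracle inequalities are known when the singular vectors are given [9], and minimax rates are known over smoothness classes [10]. Scalar shrinkage of a noisy inverse is studied in [11]. For prediction with noisy covariates, [12] uses the best deterministic spectral filter as its benchmark.

In this paper we compete with all estimators, including those that are told the matrix and the parameters up to rotations. We construct an explicit regularization and prove an oracle inequality with leading constant one. It requires no limiting spectrum, no relation between the dimensions, and no bound on the matrix or the parameters. The price is an additive error, a slight reduction of the oracle's signal strength, and a term carried by a few weak directions. A converse shows that, for systems of comparable dimensions and well-spread parameters, the range of $T$ we cover is the largest possible for this benchmark. We know of no published result of this kind for TLS, even with one observation.

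Section II defines the estimator and states the results. Section III relates them to other methods. Section IV gives an example in which every norm penalty fails, and Section V concludes. The main proofs are in the Appendix.

We write $(\cdot)^\top$ for the transpose, $(\cdot)^*$ for the conjugate transpose, and $\Im$ for the entrywise imaginary part. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The relation $\lesssim$ hides a universal constant.

## II. Oracle Estimation

We observe
$$Y=GX+W,\qquad H=G+E, \tag{1}$$
where $G\in\mathbb R^{N\times K}$ and $X\in\mathbb R^{K\times T}$ are deterministic and unknown. All entries of $W$ and $E$ are independent zero-mean Gaussians, with known variances $\sigma_w^2>0$ and $\sigma_h^2>0$, respectively. Replacing $H,Y,X$ by $H/\sigma_h$, $Y/\sigma_w$, $\sigma_hX/\sigma_w$, we assume that both variances equal one. Put
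$$\rho^2=T+\|X\|_F^2,\qquad \mathrm{MSE}(\tilde X;G,X)=\mathbb E\|\tilde X-X\|_F^2 .$$

The oracle risk is
$$\mathrm{MSE}^*(G,X)=\inf_{\tilde X}\ \sup_{U,V}\ \mathrm{MSE}(\tilde X;UGV^\top,VX), \tag{2}$$
where $U$ and $V$ range over the orthogonal matrices. The infimum is over all estimators, which may be designed for the given pair $(G,X)$.

Call $\tilde X$ *equivariant* if $\tilde X(UHV^\top,UY)=V\tilde X(H,Y)$. Such an estimator has constant risk over the rotations in (2), so its MSE is at least $\mathrm{MSE}^*$. The posterior mean for Haar-distributed $U,V$ is equivariant and Bayes, so it attains (2).

To define our estimator, fix a bandwidth $\eta>0$. For $s\in\mathbb R$ and $\zeta=s+i\eta$, let
$$A=\zeta\left[I+Y^\top(HH^\top-\zeta^2I)^{-1}Y\right],\qquad \omega=\zeta\left[1+\operatorname{tr}(HH^\top-\zeta^2I)^{-1}\right].$$
The $T\times T$ matrix $\Im A$ is positive definite. Set
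$$\hat X_\eta=\frac1\pi\int_{-\infty}^{\infty}\Im\!\left[(H^\top H-\zeta^2I)^{-1}H^\top Y\right](\Im A)^{-1}\,\Im(A/\omega)\,ds. \tag{3}$$
This is a mixture of Tikhonov solutions with complex regularization parameters. It requires one singular value decomposition of $H$ and a one-dimensional integral.

Let $\Pi_\lambda$ be the projector onto the eigenvectors of $G^\top G$ with eigenvalues at most $\lambda$.

**Theorem 1:** There is a universal constant $C$ with the following property. Let $N,K,T,G,X$ be arbitrary, let $0<\epsilon\le1/5$ and $\eta^2\ge\epsilon^{-9}T$, and put
$$\Lambda=\epsilon^{-9}\left(\eta^2+\eta\sqrt{|N-K|}\right).$$
Then
$$\mathrm{MSE}(\hat X_\eta;G,X)\le \mathrm{MSE}^*\big((1-\epsilon)G,X\big)+C\epsilon\rho^2+2\|\Pi_\Lambda X\|_F^2 . \tag{4}$$
The last term can be omitted if $\operatorname{rank}\Pi_\Lambda\ge\epsilon^{-27}\eta^2$.

*Proof:* See the Appendix. □

The last term thus vanishes both when $G$ has no weak directions and when it has many. For $\eta^2=\epsilon^{-9}T$, it involves fewer than $\epsilon^{-36}T$ directions.

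The factor $1-\epsilon$ costs little at most signal strengths. Since noise can be added to the data, $\mathrm{MSE}^*(\theta G,X)$ is nonincreasing in $\theta>0$. It also lies in $[0,\|X\|_F^2]$. Hence
$$\int_0^\infty\left[\mathrm{MSE}^*((1-\epsilon)\theta G,X)-\mathrm{MSE}^*(\theta G,X)\right]\frac{d\theta}{\theta}\le\|X\|_F^2\log\frac1{1-\epsilon}.$$

Define the regret of an estimator by
$$\mathrm{Reg}_\epsilon(\tilde X;G,X)=\rho^{-2}\left[\mathrm{MSE}(\tilde X;G,X)-\mathrm{MSE}^*((1-\epsilon)G,X)\right].$$
Define the *effective dimension* $k(G,X)$ as the supremum of the numbers $k$ such that
$$\|\Pi_\lambda X\|_F^2\le \rho^2\,\frac{\operatorname{rank}\Pi_\lambda}{k}\qquad\text{for all }\lambda\ge0 .$$
It is unchanged by scaling $G$. It is at least $K$ if $X$ has equal energy in all right singular directions of $G$. For every $X$, it is at least $\dim\ker G\ge K-N$.

**Corollary 1:** Suppose that $k(G,X)\ge k$ and that
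$$\epsilon:=\max\left\{(T/\eta^2)^{1/9},\ (\eta^2/k)^{1/28}\right\}\le1/5 .$$
Then $\mathrm{Reg}_\epsilon(\hat X_\eta;G,X)\le(C+2)\epsilon$.

*Proof:* If the last term of (4) cannot be omitted, it is at most $2\rho^2\epsilon^{-27}\eta^2/k\le2\epsilon\rho^2$. □

Any bandwidth with $T\ll\eta^2\ll k$ therefore gives vanishing regret. The next theorem shows that a restriction on $T$ is necessary.

**Theorem 2:** Let $n=\min(N,K)$, $\gamma=\min(T/n,1)$ and $0\le\epsilon\le\gamma/400$. There is a matrix $G$ such that, for every estimator $\tilde X$, some $X$ with $k(G,X)\ge K$ satisfies
$$\mathrm{Reg}_\epsilon(\tilde X;G,X)\ge\frac{\gamma^2}{38400}\cdot\frac{n}{\max(N,K)} .$$

*Proof:* See the Appendix. □

**Corollary 2:** Let $K\to\infty$ with $N/K$ bounded away from $0$ and $\infty$, and fix $c\in(0,1]$. There exist estimators $\tilde X$ and numbers $\epsilon\to0$ such that
$$\limsup_{K\to\infty}\ \sup_{k(G,X)\ge cK}\mathrm{Reg}_\epsilon(\tilde X;G,X)\le0$$
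if and only if $T/K\to0$. When $N\le(1-c)K$, the supremum is over all pairs $(G,X)$.

*Proof:* If $T/K\to0$, apply Corollary 1 with $\eta^2=\sqrt{TK}$. Otherwise, apply Theorem 2 along a subsequence on which $T/K$ is bounded below. □

When $T$ is comparable to $K$, a weaker benchmark remains attainable. Put $n=N+K+T$, $\bar H=H/\sqrt n$ and $\bar Y=Y/\sqrt n$. A *word* $w$ is an ordered product of at most $d$ factors, each equal to $\bar H\bar H^\top$ or $\bar Y\bar Y^\top$. The empty word is $I$. Let $M_w=\bar H^\top w\bar Y$.

**Theorem 3:** Fix $b$ and $d$. There is an explicit estimator $\check X$, obtained from one norm-constrained quadratic problem, such that whenever $\|G\|\le b\sqrt n$ and $\|X\|\le b$,
$$\mathrm{MSE}(\check X;G,X)\le\mathbb E\min_{\|c\|\le\sqrt n}\Big\|\sum_wc_wM_w-X\Big\|_F^2+C_{b,d}\sqrt n .$$

*Proof:* See the Appendix. □

Here the coefficients on the right are chosen in hindsight. If $N,K,T$ are comparable, the error term is $O(n^{-1/2})\rho^2$.

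## III. Comparison to Similar Problems

### A. Comparison to Regularized TLS and the ML Estimator

Least squares, TLS, norm-penalized TLS, truncated TLS and the ML estimator of [1] are all equivariant. This remains true when their parameters are tuned to the true $(G,X)$. Hence (4) holds with the MSE of any one of them at $((1-\epsilon)G,X)$ in place of the oracle risk.

The model of [1] also suggests the proof. There, $y-Hx$ is white noise of variance $1+\|x\|^2$, and $H$ is fixed. In (1) the residual has the same law, but is correlated with $H$. Inequality (10) below shows how to remove the effect of this correlation: near a singular value $s$ of $H$, replace $s$ by the observable number $\omega(s+i\eta)$. In this sense, the EIV model behaves locally like the model of [1] with a corrected mean.

### B. Comparison to Invariant Shrinkage

Invariance has been used for the related instrumental variables model [13]. For an exactly observed isotropic design, ridge regression is asymptotically equivalent to the best equivariant estimator [14].

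Estimating oracle coefficients from the observed resolvent is the idea behind nonlinear shrinkage of covariance matrices [15] and rotationally invariant denoising [16], [17]. The functions $\omega_1,\omega_2$ in our proof are empirical versions of the subordination functions of the information-plus-noise model [18]. We obtain our risk estimates by Stein's integration by parts [19].

In matrix denoising, symmetry alone forces an equivariant estimator to be a spectral filter. Here it does not, because the estimator may depend on $Y$ in an arbitrary nonlinear way. Lemma 4 supplies the missing step. It shows that an equivariant estimator that tolerates a little extra noise is close to a filter wherever the spectrum of $H$ is dense.

## IV. Example

This example shows that, in model (1), the ratio between the error of the best norm penalty and the MSE of (3) is unbounded. It is in the spirit of the comparison of ridge regression with principal components in [22].

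Take $N=K$, $T=1$, unit vectors $u,v$, and
$$G=\sqrt{\lambda K}\,uv^\top,\qquad x=\lambda^{-3/2}v .$$
Let $\tilde x$ minimize any function of $\|y-Hx\|$ and $\|x\|$ that is strictly increasing in the first argument. This includes the estimator of [1] and Tikhonov-regularized TLS, with any tuning.

**Proposition 1:** There is a universal $C$ such that the following holds for fixed $\lambda\ge C$ as $K\to\infty$. With probability tending to one, $\|\tilde x-x\|^2\ge(1-C/\lambda)\|x\|^2$. For $\eta=K^{1/4}$, the MSE of $\hat x_\eta$ is at most $C\|x\|^2/\lambda+o(1)$.

*Proof:* Let $(s_1,u_1,v_1)$ be the leading singular triple of $H$, and let $b=H^\top y$. The following statements hold with probability tending to one.

Since $\|E\|\le3\sqrt K$, standard perturbation bounds give $\|u_1-u\|+\|v_1-v\|\lesssim\lambda^{-1/2}$ after a choice of sign. As $u_1$ is independent of the noise in $y$, we have $0<u_1^\top y\le2\sqrt K/\lambda$. Thus $|v_1^\top b|\lesssim K\lambda^{-1/2}$. Conditioning on $y$ shows that $\|b\|\ge K/2$.

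If $\tilde x\ne0$, it minimizes $\|y-Hx\|$ on its own sphere. Therefore $(H^\top H+\alpha I)\tilde x=b$ for some $\alpha$ with $H^\top H+\alpha I\succeq0$ [21]. It follows that $\|b\|\le(s_1^2+\alpha)\|\tilde x\|$ and
$$|v_1^\top\tilde x|=\frac{|v_1^\top b|}{s_1^2+\alpha}\le\frac{|v_1^\top b|}{\|b\|}\|\tilde x\|\lesssim\lambda^{-1/2}\|\tilde x\| .$$
The same bound holds for $|v^\top\tilde x|$, which proves the first claim.

The equivariant estimator $\|x\|\operatorname{sign}(u_1^\top y)v_1$ has MSE at most $C\|x\|^2/\lambda+o(1)$ at $(\theta G,x)$, uniformly for $\theta\in[1/2,1]$. Since $k(G,x)\ge K-1$, Corollary 1 gives the second claim. □

## V. Conclusion

We gave an explicit regularization for the Gaussian EIV model with multiple observations. Up to the terms in (4), it performs as well as an oracle that knows the system up to rotations. For comparable $N$ and $K$ and effective dimension of order $K$, this is possible exactly when $T=o(K)$.

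Several limitations remain. The exponents in Theorem 1 are crude, so the bound is informative only for very large effective dimension. Its error is additive, so it does not give relative efficiency when the oracle risk is much smaller than $\epsilon\rho^2$. The theorems concern a deterministic $G$, not the model of [1] with a fixed mean. Finally, for $T$ comparable to $K$, we do not know the strongest benchmark that can be attained.

## Appendix

Parts A–E prove Theorem 1, one column at a time. Let $u$ be the $t$th unit vector of $\mathbb R^T$. Put $x=Xu$, $y=Yu$, $\hat x=\hat X_\eta u$ and $\rho_t^2=1+\|x\|^2$. Also put $\ell=N-K$ and $D=\epsilon^{-3}\ge125$. Then $\eta^2\ge TD^3$ and $\Lambda=D^3(\eta^2+\eta\sqrt{|\ell|})$.

### A. Resolvent Notation

We work in $\mathbb R^N\oplus\mathbb R^K$, with coordinate projectors $P_1,P_2$. The columns of $Y$ lie in the first summand, and $x$ lies in the second. Let
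$$\mathcal H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad R=(\mathcal H-\zeta I)^{-1},\qquad S=\left[(\mathcal H-sI)^2+\eta^2I\right]^{-1/2},$$
and define $\mathcal G$ from $G$ as $\mathcal H$ is defined from $H$. Then $R^\top=R$, $\|R\|\le1/\eta$, and
$$R^*R=S^2=\Im R/\eta,\qquad\frac\eta\pi\int S^2\,ds=I. \tag{5}$$
For a random function $f(s)$, write $\langle f\rangle=\frac\eta\pi\,\mathbb E\int f\,ds$.

For $j=1,2$, define $\omega_j=\zeta+\operatorname{tr}(P_jR)$ and $n_j=\|RP_j\|_F^2$. The identity $R=(\mathcal H+\zeta I)(\mathcal H^2-\zeta^2I)^{-1}$ gives
$$\omega=\omega_1,\qquad A=\zeta I+Y^\top RY,\qquad P_2RY=(H^\top H-\zeta^2I)^{-1}H^\top Y,$$
as well as
$$\Im\omega_j=\eta(1+n_j),\quad \omega_2-\omega_1=\frac\ell\zeta,\quad n_1-n_2=\frac\ell{|\zeta|^2},\quad|\omega_2|\le|\zeta|(1+n_2). \tag{6}$$
For the last inequality, let $\lambda_i$ be the eigenvalues of $H^\top H$. Then $\omega_2/\zeta=1+\sum_i(\lambda_i-\zeta^2)^{-1}$, while $n_2=\sum_i(\lambda_i+|\zeta|^2)/|\lambda_i-\zeta^2|^2$.

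For $\mu\ge0$, the function $(\omega_1+i\mu)^{-1}-\zeta^{-1}$ is analytic in the upper half-plane and is $O(|\zeta|^{-2})$ at infinity. Its integral over $\Im\zeta=\eta$ therefore vanishes. Taking imaginary parts gives
$$\left\langle\frac{1+n_1+\mu/\eta}{|\omega_1+i\mu|^2}\right\rangle=1. \tag{7}$$

Finally, let $B=I+Y^\top S^2Y=\Im A/\eta$, and define the seminorm
$$|v|_s^2=\min_{c\in\mathbb R^T}\left\{\|S(v-Yc)\|^2+\|c\|^2\right\}.$$
Taking $c=0$ shows that $\frac\eta\pi\int|v|_s^2\,ds\le\|v\|^2$. We compare both $\hat x$ and the oracle with $\langle|x|_s^2\rangle$.

### B. Gaussian Estimates

Let $r\sim\mathcal N(0,\sigma^2I_N)$, and write $\partial_a=\sigma^2\partial/\partial r_a$. For a smooth matrix function $\Psi$ with $N$ columns, put
$$\delta\Psi=\Psi r-\sum_a(\partial_a\Psi)e_a .$$
The standard bound for the Gaussian divergence [20, Prop. 1.3.1] is
$$\mathbb E\|\delta\Psi\|^2\le\mathbb E\Big[\sigma^2\|\Psi\|_F^2+\sum_a\|\partial_a\Psi\|_F^2\Big]. \tag{8}$$
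It applies to functions that, like all those below, grow at most polynomially together with their derivatives.

**Lemma 1:** Let $\Phi$ be a smooth invertible weight with $\sum_a\|(\partial_a\Phi)\Phi^{-1}\|^2\lesssim\sigma^2$. Then
$$\mathbb E\|\Phi\,\delta\Psi\|^2\lesssim\mathbb E\Big[\sigma^2\|\Phi\Psi\|_F^2+\sum_a\|\Phi\,\partial_a\Psi\|_F^2\Big].$$

*Proof:* We have $\Phi\,\delta\Psi=\delta(\Phi\Psi)+\sum_a(\partial_a\Phi)\Psi e_a$. By Cauchy–Schwarz, the sum has norm $\lesssim\sigma\|\Phi\Psi\|_F$. Apply (8) and the product rule to the first term. □

We use two choices of $r$, each time conditioning on the part of the noise that is independent of $r$.

1. For deterministic $q\in\mathbb R^K$, take $r=Gq-Hq$ and $\sigma=\|q\|$. Then $\partial_aH=-e_aq^\top$.
2. Take $r=y-Hx$ and $\sigma=\rho_t$. Then $\partial_aH=-e_ax^\top$ and $\partial_aY=e_au^\top$. In this case we set $q=x$.

In both cases, $\partial_aR=R(e_aq^\top+qe_a^\top)R$.

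Our scalar weights have the form
$$\phi=|\omega_1+i\mu|^{-1}(\tau+n_2)^{-1/2},\qquad\mu\ge0,\ \tau\ge1 .$$
Along a perturbation $\dot H$, we have $|\dot\omega_j|\le n_j\|\dot H\|$. By (6), the derivatives of $\log|\omega_1+i\mu|$ and $\log(\tau+n_2)$ are then at most $\|\dot H\|/\eta$ in absolute value. Apply this to $\dot H=vq^\top$ for unit vectors $v$. It follows that both $\phi$ and $|\omega_1|^{-1}$ satisfy the hypothesis of Lemma 1.

For deterministic $q$ in the second summand, put $\xi_q=R(\mathcal Gq-\omega_1q)-q$. For $q$ in the first summand, use the same formula with $\omega_2$.

**Lemma 2:** For deterministic unit vectors $q,b$, with $q$ in one of the two summands,
$$\mathbb E\,\phi^2\left(\|\xi_q\|^2+\eta^2|b^\top\xi_q|^2\right)\lesssim\mathbb E\,\phi^2(1+n_1+n_2). \tag{9}$$
Moreover,
$$\mathbb E\,\phi^2\|R(y-\omega_1x)\|^2\lesssim\rho_t^2\,\mathbb E\,\phi^2(1+n_1). \tag{10}$$

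*Proof:* Let $q$ lie in the second summand, and use the first choice of $r$. Then
$$Rr=R\mathcal Gq-q-\zeta Rq,\qquad\sum_a(\partial_aR)e_a=RP_1Rq+(\omega_1-\zeta)Rq .$$
Hence $\xi_q=\delta(RP_1)+RP_1Rq$, and the last term has norm at most $\eta^{-2}$.

For $\Psi=RP_1$, we have $\|\Psi\|_F^2=n_1$ and $\sum_a\|\partial_a\Psi\|_F^2\le4n_1/\eta^2$. For $\Psi=b^\top RP_1$, the corresponding bounds are $\eta^{-2}$ and $2(\eta^{-4}+n_1\eta^{-2})$. Lemma 1 gives (9). The other summand is treated by transposing $H$.

For (10), repeat the calculation with the second choice of $r$. It gives $R(y-\omega_1x)=x+\delta(RP_1)+RP_1Rx$, and Lemma 1 applies as before. □

### C. The Risk of the Estimator

**Lemma 3:** For a universal $C$, $\ \mathbb E\|\hat x-x\|^2\le\langle|x|_s^2\rangle+C\rho_t^2T/\eta^2$.

*Proof:* Put $\hat c=(\eta B)^{-1}\Im(Au/\omega_1)$. By (3) and (5),
$$\hat x-x=P_2\,\frac\eta\pi\int S^2(Y\hat c-x)\,ds .$$
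Cauchy–Schwarz and (5) give $\mathbb E\|\hat x-x\|^2\le\langle\|S(x-Y\hat c)\|^2\rangle$.

The minimizer in the definition of $|x|_s$ is $(\eta B)^{-1}\Im(Y^\top Rx)$. Put $\Delta=Au/\omega_1-u-Y^\top Rx$. Completing the square gives
$$\mathbb E\|\hat x-x\|^2\le\langle|x|_s^2\rangle+\eta^{-2}\langle\|B^{-1/2}\Delta\|^2\rangle . \tag{11}$$

We bound the last term with the second choice of $r$. Differentiation gives
$$\partial_a(RY)=Re_a(u+Y^\top Rx)^\top+Rx\,e_a^\top RY .$$
For $\Psi=Y^\top RP_1$, we have $\Psi r=Y^\top Ry-\zeta Y^\top Rx$ and
$$\sum_a(\partial_a\Psi)e_a=(\omega_1-\zeta)(u+Y^\top Rx)+Y^\top RP_1Rx .$$
Therefore
$$\omega_1\Delta=\delta\Psi+Y^\top RP_1Rx . \tag{12}$$

Let $Q=RYB^{-1/2}$. Since $Q^*Q=I-B^{-1}$, we have $\|Q\|\le1$ and $\|Q\|_F^2\le T$. Also,
$$F_a:=\partial_a(RY)B^{-1/2}=Re_az^\top+Rx\,e_a^\top Q,$$
where $z=B^{-1/2}u+Q^\top x$ satisfies $\|z\|^2\le2\rho_t^2$. Consequently,
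$$\sum_a\|F_a\|_F^2\lesssim\rho_t^2(n_1+T/\eta^2),\qquad\sum_a\|Q^*F_a\|_F^2\lesssim\rho_t^2T/\eta^2 .$$

In an eigenbasis of $B$, with eigenvalues $b_i$, the entries of $\partial_a(B^{-1/2})B^{1/2}$ are
$$-\frac{(\partial_aB)_{ij}}{\sqrt{b_ib_j}}\cdot\frac{\sqrt{b_j}}{\sqrt{b_i}+\sqrt{b_j}} .$$
Its Frobenius norm is therefore at most that of
$$B^{-1/2}(\partial_aB)B^{-1/2}=Q^*F_a+F_a^*Q .$$
As $\eta^2\ge T$, the weight $\Phi=B^{-1/2}/|\omega_1|$ satisfies the hypothesis of Lemma 1.

Now $\|\Phi\Psi\|_F^2\le T/|\omega_1|^2$ and $\|\Phi\,\partial_a\Psi\|_F\le\|F_a\|_F/|\omega_1|$. In addition, $\|B^{-1/2}Y^\top RP_1Rx\|\le\|x\|/\eta$. Lemma 1 and (12) yield
$$\mathbb E\|B^{-1/2}\Delta\|^2\lesssim\rho_t^2\,\mathbb E\frac{T+n_1}{|\omega_1|^2}.$$
Integrate using (7) with $\mu=0$, and substitute in (11). □

### D. Smooth Equivariant Estimators

**Lemma 4:** Let $m(H,Y)\in\mathbb R^K$ be continuously differentiable and equivariant, with Jacobian $J$. At every $(H,Y)$,
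$$\frac\eta\pi\int(1+n_2)\,|m|_s^2\,ds\le4\|J\|_F^2+3\|m\|^2 .$$

*Proof:* Write $J=(J_H,J_Y)$. Extend $J_H$ to square matrices of order $N+K$ by letting it act on the upper right block. Extend $J_Y$ to $(N+K)\times T$ matrices by letting it act on the upper block. The Frobenius norms do not change.

Let $\Omega$ be skew-symmetric of order $N+K$. Differentiating equivariance along the rotations generated by its two diagonal blocks gives
$$P_2\Omega m=J_H(\Omega\mathcal H-\mathcal H\Omega)+J_Y(\Omega Y). \tag{13}$$

Fix $s$. In $\mathbb R^{N+K}\oplus\mathbb R^T$, let $P$ project onto the orthogonal complement of the columns of $\binom{SY}{I}$. Put $p=P\binom{Sm}{0}$, so that $\|p\|=|m|_s$.

Let $\Gamma$ be an auxiliary standard Gaussian matrix, and put $\Theta=P(\Gamma-\Gamma^\top)P$. Denote the upper blocks of $\Theta$ by $\Theta_{11}$ and $\Theta_{12}$. Then $\Theta_{11}SY=-\Theta_{12}$. We apply (13) to $\Omega=S\Theta_{11}S$, for which $\Omega Y=-S\Theta_{12}$.

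The left side of (13) is $P_2[S\ \ 0]\Theta p$. For $p\ne0$, the vector $\Theta p$ has covariance $2(\|p\|^2P-pp^\top)$. This is $2\|p\|^2$ times a projector of corank $T+1$. Since $\|S\|\le1/\eta$, the left side has mean square at least
$$2|m|_s^2\left[n_2-(T+1)/\eta^2\right]\ge2|m|_s^2(n_2-2).$$

The right side of (13) is a linear function $\mathcal L$ of $\Theta$. Since $\Theta/2$ is an orthogonal projection of $\Gamma$, its mean square is at most $4\|\mathcal L\|_F^2$. Let $(s_i,f_i)$ be the eigenpairs of $\mathcal H$, and let $\kappa_i=|s_i-\zeta|^{-2}$. Then
$$\|\mathcal L\|_F^2=\sum_{i,j}\kappa_i\kappa_j(s_i-s_j)^2\|J_H(f_if_j^\top)\|^2+\sum_{i,t'}\kappa_i\|J_Y(f_ie_{t'}^\top)\|^2 .$$
The elementary integrals
$$\frac\eta\pi\int\kappa_i\,ds=1,\qquad\frac\eta\pi\int\kappa_i\kappa_j\,ds=\frac2{(s_i-s_j)^2+4\eta^2}$$
give $\frac\eta\pi\int\|\mathcal L\|_F^2\,ds\le2\|J\|_F^2$.

Thus $\frac\eta\pi\int(n_2-2)|m|_s^2\,ds\le4\|J\|_F^2$. Adding $\frac{3\eta}\pi\int|m|_s^2\,ds\le3\|m\|^2$ proves the lemma. □

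### E. Completion of the Proof of Theorem 1

For each $s$, let $\mathcal A$ be the event $\{|\omega_1|\le D\eta,\ n_2\le D\}$.

**Lemma 5:** The following bounds hold.

(a) $\langle 1_{\mathcal A^c}|x|_s^2/(1+n_2)\rangle\lesssim\rho_t^2/D$.

(b) $\langle1_{\mathcal A}|x|_s^2\rangle\le2\|\Pi_\Lambda x\|^2+C\|x\|^2/D$.

(c) If $\operatorname{rank}\Pi_\Lambda\ge D^9\eta^2$, then $\langle1_{\mathcal A}|x|_s^2\rangle\lesssim\|x\|^2/D$.

*Proof:* Throughout, $\mu=D\eta$. By (7), $\langle|\omega_1+i\mu|^{-2}\rangle\le1/D$.

*Part (a).* The set $\{n_2>D\}$ contributes at most $\|x\|^2/D$. On $\{|\omega_1|>\mu\}$, take $c=\Re(1/\omega_1)u$ in the seminorm. Since $S$ is real,
$$|x|_s^2\le\frac{\|R(y-\omega_1x)\|^2+1}{|\omega_1|^2}\le4\,\frac{\|R(y-\omega_1x)\|^2+1}{|\omega_1+i\mu|^2}.$$
By (10) with $\tau=1$, it suffices to prove that
$$\left\langle\frac{1+n_1}{(1+n_2)|\omega_1+i\mu|^2}\right\rangle\lesssim\frac1D .$$

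If $\ell\le0$ or $|\omega_1|\le2|\omega_2|$, then (6) gives $1+n_1\le4(1+n_2)$. In the remaining case, (6) gives $|\omega_1|\ge2\ell/(3|\zeta|)$ and $(1+n_1)/(1+n_2)\le1+\ell/|\zeta|^2$. The integrand is then at most
$$\frac1{|\omega_1+i\mu|^2}+\frac94\cdot\frac{\ell}{\ell^2+\mu^2s^2}.$$
Both terms contribute $O(1/D)$.

*Estimates on $\mathcal A$.* By (6), on $\mathcal A$ we have $n_1\le D$ and $|\omega_2|\le D\eta+\sqrt{D|\ell|}$. Use the weight $\phi$ with $\tau=D$. Then $\phi^{-2}\le8D^3\eta^2$ on $\mathcal A$, and (7) gives $\langle\phi^2(1+n_1+n_2)\rangle\le2/D$. Hence (9) implies, for deterministic unit vectors $q,b$ as in Lemma 2,
$$\langle1_{\mathcal A}(1+\|\xi_q\|^2)\rangle\lesssim D^2\eta^2,\qquad\langle1_{\mathcal A}|b^\top\xi_q|^2\rangle\lesssim D^2 . \tag{14}$$

*Part (b).* Let $x'=x-\Pi_\Lambda x$. Write $x'=G^\top p$ with $p=Gq$, where $\|q\|\le\|x\|/\Lambda$ and $\|p\|^2\le\|x\|^2/\Lambda$. The definitions of $\xi_p$ and $\xi_q$ give
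$$Rx'=p+\xi_p+\omega_2(q+\xi_q+\omega_1Rq).$$
By (14), which extends to nonunit vectors by linearity, and by (5),
$$\langle1_{\mathcal A}\|Rx'\|^2\rangle\lesssim D^2\eta^2\left[\|p\|^2+(D^2\eta^2+D|\ell|)\|q\|^2\right]\lesssim\|x\|^2/D .$$
Now use $|x|_s^2\le2\|R\Pi_\Lambda x\|^2+2\|Rx'\|^2$ and (5).

*Part (c).* Call a nonnegative random function $e(s)$ *negligible* if $\langle1_{\mathcal A}e^2\rangle\lesssim D^2$. By (14), every average of terms $|b^\top\xi_q|$ with deterministic unit vectors is negligible.

We show that some negligible function is at least $1/2$ on $\mathcal A$. This gives $\langle1_{\mathcal A}\rangle\lesssim D^2$. The claim then follows from $|x|_s^2\le\|x\|^2/\eta^2$ and $\eta^2\ge D^3$.

Let $q_1,\dots,q_L$ be orthonormal right singular vectors of $G$, with $Gq_j=g_jp_j$. The vectors $p_j$ are unit vectors, and terms with $g_j=0$ are omitted where they contain $p_j$. On $\mathcal A$, the average of $\|Rq_j\|$ is at most $\sqrt{D/L}$. Averaging the identity
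$$1=g_jq_j^\top Rp_j-\omega_1q_j^\top Rq_j-q_j^\top\xi_{q_j}$$
gives, with a negligible $e$,
$$1\le\frac1L\sum_jg_j|q_j^\top Rp_j|+D\eta\sqrt{D/L}+e . \tag{15}$$

If $\ell<-D^8\eta^2$, choose $L=|\ell|$ vectors in $\ker G$. The first term of (15) vanishes and the second is at most $D^{-5/2}$, so $e\ge1/2$.

Otherwise, choose an eigenbasis of the range of $\Pi_\Lambda$. Then $L\ge D^9\eta^2$, and the second term of (15) is at most $D^{-3}$. If $|\ell|\le D^8\eta^2$, then $g_j^2\le\Lambda\le2D^7\eta^2$. The first term is at most $\sqrt{2/D}$, and again $e\ge1/2$.

It remains to treat $\ell>D^8\eta^2$. Average $1=-\omega_2p^\top Rp-p^\top\xi_p$ over $\ell$ orthonormal vectors $p\in\ker G^\top$. This gives $1\le|\omega_2|\sqrt{D/\ell}+e'$ with $e'$ negligible. So either $e'\ge1/2$ or $|\omega_2|\ge\frac12\sqrt{\ell/D}$.

In the latter case, the bound $\Lambda\le2D^3\eta\sqrt\ell$ implies
$$\Lambda/|\omega_2|\le4D^{7/2}\eta,\qquad\Lambda/|\omega_2|^2\le8 .$$
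The definition of $\xi_{p_j}$ gives $\omega_2q_j^\top Rp_j=g_jq_j^\top Rq_j-q_j^\top\xi_{p_j}$. Hence
$$g_j|q_j^\top Rp_j|\le4D^{7/2}\eta\|Rq_j\|+\sqrt8\,|q_j^\top\xi_{p_j}| .$$
Now (15) becomes $1\le5/\sqrt D+e''$ with $e''$ negligible. Since $5/\sqrt D<1/2$, the function $e'+e''$ is at least $1/2$ on $\mathcal A$. □

*Proof of Theorem 1:* Put $\theta=1-\epsilon$. Let $m_0$ be column $t$ of the posterior mean that attains $\mathrm{MSE}^*(\theta G,X)$, and let $R_t^*$ be its risk at $(\theta G,X)$. Then $m_0$ is equivariant, $\|m_0\|\le\|x\|$, and $\sum_tR_t^*=\mathrm{MSE}^*(\theta G,X)$.

With $Z=[H\ \ Y]$ and an independent standard Gaussian matrix $\Xi$, define
$$m(Z)=\mathbb E_\Xi\,m_0\big(\theta Z+\sqrt{1-\theta^2}\,\Xi\big).$$
Under $(G,X)$, the argument of $m_0$ has the law of the data under $(\theta G,X)$. Jensen's inequality therefore gives $\mathbb E\|m-x\|^2\le R_t^*$.

The function $m$ is smooth and equivariant, and $\|m\|\le\|x\|$. Its partial derivatives are $\theta(1-\theta^2)^{-1/2}\,\mathbb E_\Xi[m_0\Xi_{ij}]$. Bessel's inequality gives $\|J\|_F^2\le\|x\|^2/\epsilon$. By Lemma 4,
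$$\langle(1+n_2)|m|_s^2\rangle\le7\|x\|^2/\epsilon .$$

Since $|\cdot|_s$ is a seminorm,
$$R_t^*\ge\langle(|x|_s-|m|_s)^2\rangle\ge\langle|x|_s^2\rangle-\langle1_{\mathcal A}|x|_s^2\rangle-2\langle1_{\mathcal A^c}|x|_s|m|_s\rangle .$$
By Cauchy–Schwarz and Lemma 5(a), the last term is $O(\rho_t^2/\sqrt{\epsilon D})=O(\epsilon\rho_t^2)$. The middle term is bounded by Lemma 5(b) or 5(c). Combine this with Lemma 3 and sum over $t$. □

### F. Proof of Theorem 2

Put $n'=\max(N,K)$, $g^2=400n'/\gamma$ and $\beta=n/g^2$. Let $G$ have $n$ diagonal entries equal to $g$ and zeros elsewhere. Draw the first $n$ rows of $X$ with independent $\mathcal N(0,g^{-2})$ entries, and set the other rows to zero. Every such $X$ has $k(G,X)\ge K$.

Each random entry of $X$ has posterior variance $1/(2g^2)$. The average MSE of any estimator is therefore at least $\beta T/2$.

Let $\theta=1-\epsilon$ and $\Sigma=X^\top X/\beta$. At $(\theta G,X)$, the statistic $\bar X=H^\top Y/(\theta g)^2$ is unbiased. Expanding its three uncorrelated noise terms gives
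$$\mathbb E(\bar X-X)^\top(\bar X-X)=\frac\beta{\theta^2}I+\frac{K\beta}{\theta^2g^2}\Sigma+\frac{NK}{\theta^4g^4}I .$$
The oracle can use the equivariant estimator $\bar X\Sigma(I+\Sigma)^{-1}$. Since $\mathbb E\Sigma=I$ and $NK=nn'$, its risk averaged over $X$ is at most
$$\beta\,\mathbb E\operatorname{tr}\Sigma(I+\Sigma)^{-1}+\beta T\left(\theta^{-2}-1+\frac{2n'}{\theta^4g^2}\right).$$
The expression in parentheses is at most $6\gamma/400\le\gamma/48$.

The matrix $\Sigma-I$ is an average of $n$ independent copies of $zz^\top-I$, where $z\sim\mathcal N(0,I_T)$. Hence
$$m_2:=\mathbb E\operatorname{tr}(\Sigma-I)^2=\frac{T(T+1)}n,$$
$$m_3:=\mathbb E\operatorname{tr}(\Sigma-I)^3=\frac{T(T^2+3T+4)}{n^2}\le\frac{4T}nm_2 .$$
Apply the identity
$$\frac v{1+v}=\frac12+\frac{v-1}4-\frac{(v-1)^2}{4(1+v)}$$
to the eigenvalues of $\Sigma$, and use Cauchy–Schwarz on the last term. This gives
$$\mathbb E\operatorname{tr}\Sigma(I+\Sigma)^{-1}\le\frac T2-\frac{m_2^2}{4(2m_2+m_3)}\le\frac T2-\frac{T\gamma}{24}.$$

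The average excess over the oracle is thus at least $\beta T\gamma/48$, while $\mathbb E\rho^2=T(1+\beta)\le2T$. Some $X$ therefore has regret at least $\beta\gamma/96=\gamma^2n/(38400n')$. □

### G. Proof of Theorem 3

Put $\beta_w=\operatorname{tr}(X^\top M_w)$ and $\Psi=w\bar Y$. Let $\delta_w$ be the Gaussian divergence, with respect to all entries of $(E,W)$, of the field $(-\Psi X^\top,\Psi)$. Explicitly,
$$\delta_w=\operatorname{tr}\left[(Y-HX)^\top\Psi\right]-\sum_{a,t}\frac{\partial\Psi_{at}}{\partial Y_{at}}+\sum_{a,j,t}X_{jt}\frac{\partial\Psi_{at}}{\partial H_{aj}} .$$

Each factorization $w=w_1\bar H\bar H^\top w_2$ contributes $n^{-1/2}[\operatorname{tr}(w_1)\beta_{w_2}+\beta_{w_1^\top w_2}]$ to the last sum. Here $w_1^\top$ is the reversed word. Thus
$$\beta_w=\operatorname{tr}(\bar Y^\top\Psi)-\frac1{\sqrt n}\sum_{a,t}\frac{\partial\Psi_{at}}{\partial Y_{at}}+\frac1n\sum_{w=w_1\bar H\bar H^\top w_2}\left[\operatorname{tr}(w_1)\beta_{w_2}+\beta_{w_1^\top w_2}\right]-\frac{\delta_w}{\sqrt n}.$$
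The first two terms are observable, and the third involves only shorter words. Define $\hat\beta_w$ by this recursion with $\delta_w$ omitted.

All moments of $\|\bar H\|$ and $\|\bar Y\|$ are bounded in terms of $b$. Up to polynomials in these norms, the field has squared norm $O(n)$. Its Jacobian has operator norm $O(n^{-1/2})$ on a space of dimension at most $n^2$. By (8), $\mathbb E\delta_w^2\le C_{b,d}\,n$.

Unrolling the recursion expresses $\hat\beta_w-\beta_w$ as a bounded number of terms $\delta_{w'}/\sqrt n$, multiplied by polynomials in $1/n$ and normalized traces of words. Cauchy–Schwarz gives $\mathbb E\|\hat\beta-\beta\|\le C_{b,d}$.

Let $\hat c$ minimize $\|\sum_wc_wM_w\|_F^2-2c^\top\hat\beta$ over $\|c\|\le\sqrt n$, and put $\check X=\sum_w\hat c_wM_w$. On this ball, the objective differs from $\|\sum_wc_wM_w-X\|_F^2-\|X\|_F^2$ by at most $2\sqrt n\|\hat\beta-\beta\|$. The loss of $\check X$ therefore exceeds the minimum by at most $4\sqrt n\|\hat\beta-\beta\|$. Taking expectations proves the theorem. □
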